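# A Sharp Threshold for Worst-Case Gibbs Sampling in Bayesian Crowdsourcing with Many Workers

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference-based incentive mechanisms for crowdsourcing compute their payments from a Gibbs sampler for the one-coin Dawid–Skene posterior. We determine when this sampler finds the true labels from every initialization, for fixed Beta priors, $M\to\infty$ binary tasks and $\alpha M$ independent workers who label all tasks, where $\alpha$ is a large constant and the workers' accuracies $p_i$ have bounded total skill $\nu=\sum_i(2p_i-1)^2$. The posterior is accurate, up to a global label flip, once $\nu\ge C\sqrt\alpha$, but the threshold for the sampler is $\nu=\exp((2h_*+o(1))\sqrt\alpha)$ as $\alpha\to\infty$, where $h_*=0.3513\ldots$ is explicit. Below this threshold, some initialization keeps the sampler near chance level for exponentially many sweeps, while its estimate of its own accuracy is close to one. Above it, from every initialization, almost all samples in a polynomially long run are accurate up to the flip. We also prove the corresponding threshold for the low-temperature Sherrington–Kirkpatrick model with a ferromagnetic coupling.

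## 1. Introduction

### 1.1. Motivation

The incentive mechanism of (Anonymous, n.d.; see also Hu *et al.*, 2018) replaces ground truth by Bayesian inference. A Gibbs sampler draws label vectors, and these draws determine both the workers' payments and the reward of the requester's learning algorithm. This design leaves two questions open:

- Its analysis treats the draws as exact posterior samples, although the mechanism runs a Markov chain for a limited time. If the posterior is accurate, does the chain become accurate in polynomial time wherever it starts?

- When the offered payment is low, many workers answer at random. The posterior still fits an accuracy to each of them, and their chance agreements create a rough landscape. How many such workers can the sampler tolerate?

### 1.2. Contribution

We study $M$ binary tasks labeled by all of $N=\alpha M$ independent workers, with fixed Beta priors, a large constant $\alpha$, and bounded total skill $\nu$. We make two contributions:

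- We locate the threshold for recovery from every initialization at $\log\nu=(2h_*+o(1))\sqrt\alpha$, however the skill is divided among the workers. Thus, for large $\nu$, the posterior tolerates a crowd of order $\nu^2M$, whereas the sampler acquires exponentially deep traps when the crowd exceeds about $2.03\,M\log^2\nu$. Inside a trap, the mechanism reports nearly perfect accuracy, gets about half of the labels wrong, and pays skilled workers almost no bonus.

- We develop two tools for the matching bounds. The first is a resampling argument that turns approximately stable states of a Wishart spin glass into states with vanishing violation. The second is a Dirichlet-form inequality that rules out all traps above the threshold, without assuming that the noise alone mixes rapidly. The threshold also holds in the Sherrington–Kirkpatrick (SK) model, where it shows that even a correctly specified posterior can have uninformative traps.

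Our threshold is sharp to first order in the exponent as $\alpha\to\infty$. The lower bound concerns the worst initialization, and we do not claim that a random start is trapped. The upper bound concerns the accuracy of the samples up to a global flip, rather than total-variation mixing.

## 2. Related Work

*Inference for crowdsourcing.* The label model is a special case of (Dawid and Skene, 1979), and (Kim and Ghahramani, 2012) fit Bayesian versions by Gibbs sampling. Recovery guarantees are known for spectrally initialized EM (Zhang *et al.*, 2016), and message passing in the proportional regime is studied by (Schmidt and Zdeborová, 2020). These results do not bound the convergence time of the Gibbs sampler.

*Markov chains for inference.* (Tosh and Dasgupta, 2014) construct data on which Gibbs sampling for Gaussian mixtures is slow. (Chen *et al.*, 2023) show that the Metropolis process fails for planted cliques far above the algorithmic threshold. (Liu *et al.*, 2024) prove weak recovery from arbitrary starts in spiked models, at temperatures where the noise alone mixes rapidly. We borrow their idea of using entropy dissipation to show that a chain is locally stationary at most times.

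*Spin glasses.* Our posterior resembles the Hopfield model, whose metastable states were studied by physics methods in (Gardner, 1986). Overconfident inference is linked to spin-glass order in (Sun *et al.*, 2026). The constant $h_*$ is the largest stability margin for independent couplings (Dandi *et al.*, 2023; Minzer *et al.*, 2024). (Sellke, 2025) uses stable states to prove exponentially slow mixing of the low-temperature SK model, and our trap follows that idea. Here the couplings are dependent and an exponentially strong signal acts against the trap. To our knowledge, the signal strength at which such traps disappear was not known for either model.

## 3. Problem Formulation

The true labels $Y_1,\ldots,Y_M\in\{\pm1\}$ are i.i.d. Worker $i$ reports $L_i(j)=Y_j$ with probability $p_i\in[0,1]$. Errors are independent of each other and of the true labels.

An unknown class frequency enters the posterior exactly like one extra worker who always answers $+1$. We count this worker among the $N$ workers. Then $X_{ij}=L_i(j)Y_j$ are independent signs with means $\theta_i=2p_i-1$. Put
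$$\alpha=N/M,\qquad \nu=\sum\nolimits_{i=1}^N\theta_i^2 .$$
We let $M\to\infty$ through even integers while $\alpha$ and $\nu$ converge to finite limits. Hypotheses on $\alpha,\nu$ refer to these limits, and the $p_i$ are otherwise arbitrary. For example, with equally likely classes, $k$ diligent workers of accuracy $p_H$ among random guessers give $\nu=k(2p_H-1)^2$.

We encode a candidate labeling $\hat L$ by $y_j=\hat L(j)Y_j$, so that the truth is the all-ones vector $\mathbf 1$. The error up to a global flip is
$$\operatorname{err}(y)=\tfrac12(1-|\bar y|),\qquad \bar y=\tfrac1M\sum\nolimits_jy_j .$$
We call $y$ *balanced* if $\bar y=0$.

Throughout, we fix the priors, a slack $\zeta\in(0,1/10)$ and a target error $\varepsilon\in(0,1/4)$. Constants $C,c>0$ may depend on these choices, but not on $\alpha,\nu,M$. The symbols $O(\cdot)$ and $o(\cdot)$ in the proofs refer to $M\to\infty$ and may depend on $\alpha,\nu$. "W.h.p." means with probability tending to one. Unmarked norms are Euclidean or operator norms, $\circ$ is the entrywise product, and $y_S$ is $y$ with the entries outside $S$ set to zero.

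## 4. Bayesian Inference for Crowdsourcing

### 4.1. Gibbs Sampling

Give $p_i$ a $\mathrm{Beta}(a_i,a_i')$ prior, with parameters from a fixed finite set of positive numbers. With $m=Xy/M$ and the beta function $\mathrm B$, the posterior is
$$\pi(y)\propto\exp\sum_i\ell_i(m_i),\qquad \ell_i(x)=\log\mathrm B\Big(a_i+\tfrac{M(1+x)}2,\ a_i'+\tfrac{M(1-x)}2\Big).$$
One *sweep* resamples $y_1,\ldots,y_M$ in turn from their conditional laws. We write $y^{(s)}$ for the state after $s$ sweeps.

Let $\hat m$ be the average of $m$ over the retained samples. The mechanism computes
$$\tilde p_i=\frac{a_i+M(1+\hat m_i)/2}{a_i+a_i'+M},\quad \sigma_j=\sum_iX_{ij}\log\frac{\tilde p_i}{1-\tilde p_i},\quad \tilde A=\frac1M\sum_j\frac1{1+e^{-|\sigma_j|}}.$$
Worker $i$'s bonus is proportional to $\tilde p_i-1/2$. The reported accuracy is $\tilde A$, while the real accuracy $A$ is the fraction of tasks with $\sigma_j>0$.

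For $|x|\le1-c$, Stirling's expansion gives
$$|\ell_i'(x)-M\operatorname{artanh}x|\le C,\qquad \Big|\ell_i''(x)-\frac M{1-x^2}\Big|\le C,\qquad |\ell_i'''(x)|\le CM. \tag{1}$$

### 4.2. Random Matrix Estimates

Let $R$ and $G$ be $N\times M$ matrices of independent uniform signs and standard Gaussians, respectively. We generate $X$ from $R$ by independently overwriting each $R_{ij}$ with $\operatorname{sign}\theta_i$, with probability $|\theta_i|$. Define
$$\Xi=X-\theta\mathbf 1^\top,\qquad W(Z)=\frac{Z^\top Z-N\,\mathrm{Id}}{\sqrt{NM}},\qquad W=W(R).$$
Let $\Gamma$ be an $M\times M$ GOE matrix with off-diagonal variance $1/M$. A set of rows is *small* if it has at most $M/\sqrt{\log M}$ elements.

**Lemma 1.** *For $\alpha\ge2$, the following hold w.h.p., with absolute constants.*

1. *For $Z\in\{R,G,\Xi\}$, we have $\|Z\|\le C\sqrt N$, and every small set of rows of $Z$ has norm at most $C\sqrt M$. Also $\|\Xi^\top\theta\|\le2\sqrt{\nu M}$.*
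2. *For fixed $s\in(0,1]$, every principal submatrix of $W$, $W(G)$ or $\Gamma$ of order at most $sM$ has norm at most $C\sqrt{s\log(e/s)}$.*
3. *The set $\mathcal I_0=\{i:|\theta_i|>M^{-1/4}\}$ is small, and the other rows of $\Xi-R$ have norm $o(\sqrt M)$. Consequently $\|\Xi^\top\Xi-R^\top R\|\le CM$.*
4. *Under a suitable coupling, $\|W(G)-\Gamma\|\le C/\sqrt\alpha$.*
5. *For $Z\in\{R,G\}$ and fixed $k\ge0$, every $x$ with small support and $\|x\|\le1$ satisfies $\sum_j(|(Z^\top x)_j|-k)_+\le4e^{-k^2/2}M$.*
6. *All row sums of $X$, and all inner products of two distinct rows or two distinct columns, are within $M^{2/3}$ of their means.*

*Proof.* Parts 1 and 2 are the standard subgaussian norm and covariance bounds (Vershynin, 2018, Chapter 4), with a union bound over subsets. The bound on $\Xi^\top\theta$ follows from Chebyshev's inequality.

For part 3, $|\mathcal I_0|\le\nu\sqrt M$. The remaining entries of $\Xi-R$ are independent and centered, with second and fourth moments $O(M^{-1/4})$. By (Latała, 2005), the expected norm is at most a constant times the largest root-mean-square row or column norm, plus the fourth root of the sum of fourth moments. This is $O(M^{7/16})$. Part 1 handles the rows in $\mathcal I_0$.

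For part 4, the Bartlett decomposition gives $G^\top G=(D+U)^\top(D+U)$. Here $D$ is diagonal with $D_{jj}^2\sim\chi^2_{N-j+1}$, and $U$ is strictly upper triangular with standard Gaussian entries. W.h.p., $\|D^2-N\,\mathrm{Id}\|\le2M$ and $\|U\|\le C\sqrt M$. Hence $W(G)$ is within $C/\sqrt\alpha$ of $(U+U^\top)/\sqrt M$. The diagonal of $\Gamma$ has norm $o(1)$.

For part 5, at a fixed $x$ the summands are independent and subgaussian, with mean at most $3e^{-k^2/2}$. The sum is $CM$-Lipschitz on each small support. Nets of fixed mesh over all small supports have $e^{o(M)}$ points in total, so a union bound applies. Part 6 is Hoeffding's inequality. □

Write $m=\bar y\theta+\xi$, where $\xi=\Xi y/M$. By Lemma 1, for all $y$ and all small sets $\mathcal I$,
$$|\theta\cdot\xi|\le2\sqrt\nu,\qquad \big|\|\xi\|^2-\alpha\big|\le C\sqrt\alpha,\qquad \|\xi_{\mathcal I}\|\le C,\qquad \sum\nolimits_i|\xi_i|^3\le C. \tag{2}$$
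For the last bound, separate the small set on which $|\xi_i|>M^{-1/4}$. In particular, $\|m\|=O(1)$.

## 5. Convergence Analysis

Let $\Phi$ be the standard normal distribution function. The function
$$\Sigma(\gamma)=\max_{u\in\mathbb R}\{\log\Phi(u-\gamma)-u^2/2\}$$
is strictly decreasing. Define $h_*=0.3513\ldots$ by $\Sigma(h_*)=-\log2$.

Our main results follow. The first three hold in the model of Sections 3 and 4.1 for every $\alpha\ge\alpha_0$, where $\alpha_0$ depends only on $\zeta$, $\varepsilon$ and the priors.

**Proposition 1 (Traps).** *Let $t=e^{-(2h_*-\zeta)\sqrt\alpha}$ and suppose $\nu\le1/t$. W.h.p. there is a balanced $y^*$ such that, for every $T$, the sampler started at $y^*$ stays within Hamming distance $tM$ of $y^*$ for $T$ sweeps with probability at least $1-MTe^{-tM}$. On this event, every sample has error at least $1/2-t$, and*
$$\tilde A\ge1-C/\alpha,\qquad |A-1/2|\le C/\alpha,\qquad |\tilde p_i-1/2|\le2t\ \text{ whenever } |\theta_i|>M^{-1/4}.$$

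**Proposition 2 (Recovery from every start).** *Suppose $\nu\ge e^{(2h_*+\zeta)\sqrt\alpha}$. W.h.p., uniformly over all initializations and all $T\ge1$,*
$$\frac1T\sum_{s=1}^T\mathbb P\big(\operatorname{err}(y^{(s)})\ge\varepsilon\big)=O\Big(\frac1M+\frac{M^3}T\Big).$$

**Proposition 3 (Accuracy of the posterior).** *If $\nu\ge C\sqrt\alpha$, then w.h.p. $\pi(\operatorname{err}\ge\varepsilon)\le e^{-M}$.*

**Proposition 4 (SK model).** *Let $\pi(y)\propto\exp(\frac\beta2y^\top\Gamma y+\frac{\nu M}2\bar y^2)$, with constants $\nu\ge0$ and $\beta\ge\beta_0(\zeta,\varepsilon)$. The confinement assertion of Proposition 1, and Proposition 2, hold with $\beta$ in place of $\sqrt\alpha$.*

By Propositions 1 and 3, the mixing time is exponential, even after identifying $y$ with $-y$, throughout the range $C\sqrt\alpha\le\nu\le1/t$. In Proposition 4, the choice $\nu=\beta^2$ gives the exact posterior of $\mathbb Z_2$ synchronization with signal-to-noise ratio $\beta$. That posterior therefore has uninformative traps for every large constant $\beta$.

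The intuition is as follows. The noise acts like an SK model at inverse temperature $\sqrt\alpha$. It has balanced states in which almost every label is held by a field of nearly $h_*\sqrt\alpha$. Only a fraction of about $e^{-2h_*\sqrt\alpha}$ of the labels fluctuate in such a state, and the signal amplifies their fluctuations by the factor $\nu$. The threshold is where the product reaches one.

### 5.1. Stable Label Vectors

We call $y_j(Wy)_j$ the *margin* of task $j$. Our starting point is the following theorem, whose published proof is computer-assisted.

**Theorem (Minzer *et al.*, 2024).** *For $\gamma<h_*$, w.h.p. the random graph $G(M,1/2)$ has a bisection in which every vertex has at least $\gamma\sqrt M/2$ more neighbors on its own side than on the other.*

Their critical constant is $h_*/2=0.17566\ldots$. Let $\Gamma'$ be the symmetric matrix with zero diagonal and independent uniform entries $\pm M^{-1/2}$. The theorem gives a balanced vector whose margins for $\Gamma'$ are all at least $\gamma$.

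To move between matrix ensembles, let $\mathcal F$ be a deterministic nonempty set of $e^{O(M)}$ pairs $(y,b)$, with $y\in\{\pm1\}^M$ and $b=O(1)$. Put
$$\Lambda_\gamma(W)=\frac1M\min_{(y,b)\in\mathcal F}\big\|\big(\gamma-y\circ(Wy+b\mathbf 1)\big)_+\big\|_1 .$$

**Lemma 2.** *We have $\Lambda_\gamma(\Gamma)-\Lambda_\gamma(\Gamma')\to0$ in probability. For fixed $\eta>0$ and $\{Z,Z'\}=\{R,G\}$, w.h.p.*
$$\Lambda_{\gamma-2\eta}(W(Z))\le\Lambda_\gamma(W(Z'))+Ce^{-c\eta^2\alpha}.$$

*Proof.* We use Lindeberg replacement (Chatterjee, 2006). Let $L=\log M$. Consider $F=\min_p\max_qF_{pq}$, where the $F_{pq}$ are affine functions of $O(M^2)$ independent variables. Suppose the coefficients of the variables are at most $L^{O(1)}/\sqrt M$ in absolute value, and there are at most $\exp(ML^{O(1)})$ indices.

With $\tau=M^{1/6}$, the function
$$-\tau^{-1}\log\sum\nolimits_p\Big(\sum\nolimits_qe^{\tau F_{pq}}\Big)^{-1}$$
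is within $M^{5/6}L^{O(1)}$ of $F$. Its third partial derivatives are at most $\tau^2M^{-3/2}L^{O(1)}$. So replacing signs by Gaussians, one at a time, changes $\mathbb EF$ by $o(M)$. The Efron–Stein inequality gives $\operatorname{Var}F\le ML^{O(1)}$. Thus $F/M$ concentrates at the same value in both ensembles. Since $x_+=\max\{0,x\}$, the first claim follows.

For the second claim, let $\mathcal V$ consist of the vectors $v\in(M^{-1}\mathbb Z)^N$ with $\|v\|_\infty\le L^2$ and $\|v_{\mathcal I}\|\le C\sqrt M$ for all small $\mathcal I$. Write $e=Zy/\sqrt M-v$ and define
$$F(Z)=\min_{(y,b)\in\mathcal F,\ v\in\mathcal V}\Big\{L\|e\|_1+\sum_j\Big(\gamma-\eta+\sqrt\alpha-by_j-\frac{y_j(Z^\top v)_j}{\sqrt N}\Big)_+\Big\}.$$
This has the form above, so $F(Z)-F(Z')=o(M)$ w.h.p. Note that
$$W(Z)y=Z^\top(v+e)/\sqrt N-\sqrt\alpha\,y .$$

Suppose $\|e\|_1=O(M/L)$. Then $\mathcal I=\{i:|e_i|>1\}$ is small, $\|e_{\mathcal I}\|\le C\sqrt M$, and $\|e_{\mathcal I^c}\|^2\le\|e\|_1=o(M)$. Parts 1 and 5 of Lemma 1 give
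$$\sum\nolimits_j\big(|(Z^\top e)_j|/\sqrt N-\eta\big)_+\le Ce^{-c\eta^2\alpha}M. \tag{3}$$

Take the minimizer of $\Lambda_\gamma(W(Z'))$. Obtain $v$ from $Z'y/\sqrt M$ by clipping at $L^2$ and rounding toward zero. Then $v\in\mathcal V$ and $\|e\|_1=O(M/L^2)$. By Equation 3,
$$F(Z')/M\le\Lambda_\gamma(W(Z'))+Ce^{-c\eta^2\alpha}.$$
In particular $F(Z)=O(M)$, so its minimizer has $\|e\|_1=O(M/L)$. Equation 3 now gives $\Lambda_{\gamma-2\eta}(W(Z))\le F(Z)/M+Ce^{-c\eta^2\alpha}$. □

Passing from $\Gamma$ to $W(G)$ costs an error of order $\alpha^{-1/2}$. This is far too large when $\nu$ is exponential in $\sqrt\alpha$. The next lemma removes it. Define the *deficit*
$$\operatorname{def}_\gamma(Z,y)=\frac{\|(\gamma-y\circ W(Z)y)_+\|}{\sqrt M},\qquad \operatorname{def}_\gamma(Z)=\min_{\bar y=0}\operatorname{def}_\gamma(Z,y).$$

**Lemma 3.** *There are absolute constants $s_0,\lambda_0\in(0,1)$ and $\alpha_1$ with the following property. Let $\alpha\ge\alpha_1$, $\gamma\in[1/4,1]$ and $0<\lambda\le\lambda_0$. If $\operatorname{def}_\gamma(G)\le\lambda$ w.h.p., then w.h.p.*
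$$\operatorname{def}_{\gamma-3\lambda^{1/8}}(G)\le(1-s_0)\lambda .$$

*Proof.* We alter the matrix to repair one vector, hide the alteration in noise, and then resample the vector. The new vector will depend less on the alteration than the old one did.

Choose $s_0<1/4$ so that the bound in part 2 of Lemma 1 is at most $1/16$. Put
$$\delta=\lambda^{1/4},\qquad \eta=\lambda^{1/8},\qquad \rho=\sqrt{1-\delta^2},\qquad \gamma'=\gamma-3\eta\ge1/8 .$$

*Step 1: repair.* Let $y$ be a uniformly chosen minimizer for $G$. By symmetry, $y$ is uniform on the $n_0=\binom M{M/2}$ balanced vectors. If $\operatorname{def}_\gamma(G)\le\lambda$ and $\|G\|\le3\sqrt N$, set
$$x=y\circ\big(\gamma-\eta-y\circ W(G)y\big)_+ .$$
Otherwise set $x=0$. Then $\|x\|\le\lambda\sqrt M$ and $\|x\|_1\le\lambda^2M/\eta$. With an independent copy $G'$ of $G$, define
$$\tilde G=\rho G+\delta G',\qquad \Delta=\frac{Gy\,x^\top}{\sqrt{NM}},\qquad H=\tilde G+\Delta .$$
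The matrix $\tilde G$ has the law of $G$, and $\|\Delta\|_F\le3\lambda\sqrt M$. For every sign vector $z$,
$$W(H)z-W(\tilde G)z=x\,\frac{y^\top G^\top\tilde Gz}{NM}+\frac{H^\top Gy\,(x\cdot z)}{NM}.$$
W.h.p., $\|G^\top\tilde G/N-\mathrm{Id}\|\le C(\delta+\alpha^{-1/2})$, and the last term has norm at most $C\lambda^2\sqrt M/\eta$. Hence, with $\omega=C(\lambda^{1/4}+\alpha^{-1/2})$, w.h.p. for all $z$,
$$\Big\|W(H)z-W(\tilde G)z-\frac{y\cdot z}M\,x\Big\|\le\omega\lambda\sqrt M . \tag{4}$$

Next, $W(\tilde G)y=\rho^2W(G)y+n$, where
$$n=\delta^2W(G')y+\rho\delta\,(G^\top G'+G'^\top G)y/\sqrt{NM}.$$
Given $(G,y)$ with $\|G\|\le3\sqrt N$, each $n_j$ is a centered Gaussian polynomial of degree two with variance at most $C\delta^2$. Therefore
$$\mathbb E(|n_j|-\eta)_+^2\le\eta^{-30}\,\mathbb En_j^{32}\le C\lambda^{17/4}.$$
So $\|(|n|-\eta)_+\|\le\lambda^2\sqrt M$, except with probability $C\lambda^{1/4}+o(1)$. Also, w.h.p., $\rho^2y_j(W(G)y)_j+|x_j|\ge\gamma-2\eta$ for all $j$. Equation 4 with $z=y$ shows that, with probability at least $0.9$,
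$$\operatorname{def}_{\gamma'}(H,y)\le2\omega\lambda . \tag{5}$$

*Step 2: resample.* Draw $y'$ from the conditional law of $y$ given $H$, using fresh randomness. The pairs $(H,y')$ and $(H,y)$ have the same law. So Equation 5 holds for both vectors with probability at least $0.8$. In that case Equation 4 gives
$$\operatorname{def}_{\gamma'}(\tilde G,y')\le\Big(\frac{|y\cdot y'|}M+3\omega\Big)\lambda, \tag{6}$$
and both vectors have deficit at most $2\lambda$ for $\tilde G$.

*Step 3: the two vectors are not very close.* Let $E$ be the event that $y'$ is within Hamming distance $(32\lambda)^2M$ of $y$ or $-y$. For a given $y'$, at most $n_1=\exp(C\lambda^2\log(1/\lambda)M)$ vectors $y$ satisfy this condition.

First suppose that the resampling kernel is given $\tilde G$ instead of $H$. Let $\phi_z(G)$ be the conditional probability that $y=z$. Let $\psi_z(\tilde G)$ be the probability that the kernel's output is within the above distance of $\pm z$. Then $\mathbb E\phi_z=1/n_0$ and $\sum_z\mathbb E\psi_z\le n_1$.

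Gaussian hypercontractivity (Nelson, 1973) states that $\mathbb E\phi(G)\psi(\tilde G)\le\|\phi\|_{1+\rho}\|\psi\|_{1+\rho}$. Both functions take values in $[0,1]$, so in this modified experiment $E$ has probability at most
$$\sum_z\Big(\frac{\mathbb E\psi_z}{n_0}\Big)^{1/(1+\rho)}\le n_0\Big(\frac{n_1}{n_0^2}\Big)^{1/(1+\rho)}\le n_1n_0^{-\delta^2/4}\le e^{-\sqrt\lambda M/8}.$$

Given $(G,y)$, the matrices $H$ and $\tilde G$ are Gaussians whose means differ by $\Delta$. So the relative entropy of the actual experiment with respect to the modified one is
$$\mathbb E\|\Delta\|_F^2/(2\delta^2)\le5\lambda^{3/2}M .$$
The inequality $P(E)\log(1/Q(E))\le\mathrm{KL}(P\|Q)+\log2$ now gives $\mathbb P(E)\le40\lambda+o(1)$.

*Step 4: they are far apart.* Stable vectors are isolated, a property also exploited by (Huang and Sellke, 2025). Let $S$ be the set where $y$ and $y'$ differ. Adding their margins for $W(\tilde G)$ over $S$ gives
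$$2y_S^\top W(\tilde G)y_S\ge|S|/4-4\lambda\sqrt{M|S|}.$$
If $|S|\le s_0M$, the left side is at most $|S|/8$, which forces $|S|\le(32\lambda)^2M$. The same holds for $-y'$. Outside $E$, we therefore have $|y\cdot y'|\le(1-2s_0)M$.

For small $\lambda_0$ and large $\alpha_1$, Equation 6 gives $\operatorname{def}_{\gamma'}(\tilde G)\le(1-\frac32s_0)\lambda$ with probability at least $1/2$. Finally, $\operatorname{def}_{\gamma'}$ is $6/\sqrt M$-Lipschitz on $\{\|Z\|\le3\sqrt N\}$. Gaussian concentration, applied to a Lipschitz extension, completes the proof. □

**Lemma 4.**

1. *Fix $\gamma\in[1/4,h_*)$. There is $c>0$ such that, for large $\alpha$, w.h.p. some balanced $y$ has $\|(\gamma-y\circ Wy)_+\|_1\le e^{-c\alpha}M$. With $\Gamma$ in place of $W$, the bound is $o(M)$.*
2. *Fix $\gamma>h_*$ and $b_0>0$. There is $\kappa>0$ such that, for large $\alpha$, w.h.p. $\|(\gamma-y\circ(Wy+b\mathbf 1))_+\|_1\ge\kappa M$ whenever $|\bar y|\le\kappa$ and $|b|\le b_0$. The same holds for $\Gamma$.*

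*Proof.* For part 1, choose $\gamma<\gamma_3<\gamma_2<\gamma_1<h_*$. The bisection theorem and Lemma 2 give a balanced $y$ with $\|(\gamma_1-y\circ\Gamma y)_+\|_1=o(M)$. So only $o(M)$ margins are below $\gamma_2$.

Flip the labels with negative margins. Then restore balance by flipping $o(M)$ labels with bounded margins, which exist in both classes because $\|\Gamma y\|\le C\sqrt M$. These flips move $\Gamma y$ by $o(\sqrt M)$. The new vector therefore has $\|(\gamma_2-y\circ\Gamma y)_+\|=o(\sqrt M)$.

By part 4 of Lemma 1, $\operatorname{def}_{\gamma_2}(G)\le C/\sqrt\alpha$ w.h.p. Apply Lemma 3 any fixed number of times. The deficits decrease geometrically, and the total loss of margin is at most $C\alpha^{-1/16}$. For large $\alpha$, it follows that $\operatorname{def}_{\gamma_3}(G)\to0$ in probability. Lemma 2 transfers this to $W$.

For part 2, write $\gamma=\gamma_1+4\eta$ with $\gamma_1>h_*$ and $\eta>0$. For fixed $y$, the vector $y\circ\Gamma y$ has the law of $n+u\mathbf 1$, with independent $n\sim\mathcal N(0,\mathrm{Id})$ and $u\sim\mathcal N(0,1/M)$.

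Suppose $|\bar y|\le k$ and at most $kM$ entries of $y\circ(\Gamma y+b\mathbf 1)$ are below $\gamma_1$. Then each sign class of $y$ contains at least $(1-3k)M/2$ entries that are not. Log-concavity gives
$$\Phi(u+b-\gamma_1)\,\Phi(u-b-\gamma_1)\le\Phi(u-\gamma_1)^2 .$$
So this event has probability at most
$$e^{k\log(e/k)M}\,\mathbb E\,\Phi(u-\gamma_1)^{(1-3k)M}\le(3k)^{-1/2}e^{[k\log(e/k)+(1-3k)\Sigma(\gamma_1)]M}.$$
Since $\Sigma(\gamma_1)<-\log2$, a small constant $k$ allows a union bound over $y$ and over an $\eta$-grid of values of $b$. For this family, $\Lambda_{\gamma_1+\eta}(\Gamma)\ge k\eta$ w.h.p. Part 4 of Lemma 1 and Lemma 2 give $\Lambda_{\gamma_1+3\eta}(W)\ge k\eta/2$ for large $\alpha$. Rounding $b$ to the grid uses the remaining $\eta$. □

### 5.2. Proof for Proposition 1

Let $\gamma=h_*-\zeta/4$. Choose $y^*$ uniformly among the balanced minimizers of $\|(\gamma-y\circ Wy)_+\|_1$. Put $m^0=Ry^*/M$ and $m=Xy^*/M$.

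**The signal is invisible at $y^*$.** The choice of $y^*$ uses only $R^\top R$. Hence the law of $m^0$ is invariant under signed permutations, and its entries are uncorrelated with second moments $O(1/M)$. Given $(R,y^*)$, the $m_i$ are independent, with means $(1-|\theta_i|)m_i^0$ and variances at most $4|\theta_i|/M$.

It follows that $\|m-m^0\|$, $\theta\cdot m$ and $\|m^0_{\mathcal I_0}\|$ tend to zero in probability. Lemma 1 then gives
$$\big\|X^\top m-\alpha y^*-\sqrt\alpha\,Wy^*\big\|=\big\|(\theta\cdot m)\mathbf 1+\Xi^\top(m-m^0)+(\Xi-R)^\top m^0\big\|=o(\sqrt M). \tag{7}$$

We also need $|m_i|\le1-c$, in order to use Equation 1. By Lemma 4, $y^{*\top}Wy^*\ge M/5$. By Bernstein's inequality, w.h.p. every row $R_i$ satisfies $R_i^\top WR_i\le2M/\sqrt\alpha$. Since $\|W\|\le C$, the vector $y^*$ has Hamming distance at least $cM$ from every $\pm R_i$. The bound follows for $m^0$, and hence for $m$.

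**The barrier.** Flip a set $S$ with $|S|\le tM$, and call the result $y$. Then $m$ changes by $\delta=-2Xy^*_S/M$, and $\|\delta\|_\infty\le2|S|/M$. For large $\alpha$ and $M$, we have $\nu t\le2$ and $\alpha^2t\le1$. Lemma 1 gives
$$\|Xy_S^*\|^2\le\nu|S|^2+4\sqrt{\nu M}\,|S|^{3/2}+\|\Xi y_S^*\|^2\le(N+CM)|S| .$$
By Equation 1 and Taylor's theorem,
$$\log\frac{\pi(y)}{\pi(y^*)}\le M\,m\cdot\delta+\frac M2\|\delta\|^2+CM\sum_i\big(|m_i|^3|\delta_i|+m_i^2\delta_i^2+\delta_i^4\big)+o(M).$$
By Equation 7 and Lemma 4, the first term is at most
$$-2(\alpha+\gamma\sqrt\alpha)|S|+2\sqrt\alpha\,e^{-c\alpha}M+o(M).$$
The second term is at most $(2\alpha+C)|S|$. The third is at most $C|S|$ by Equation 2, because $m=\xi$ at a balanced vector. Since $\sqrt\alpha\,e^{-c\alpha}\le t$ for large $\alpha$, we obtain
$$\log\frac{\pi(y)}{\pi(y^*)}\le-(2\gamma\sqrt\alpha-C)|S|\qquad\text{for } tM/2\le|S|\le tM. \tag{8}$$

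There are at most $(2e/t)^k$ such sets of size $k$, and $2\gamma\sqrt\alpha=\log(1/t)+\zeta\sqrt\alpha/2$. So this shell has mass at most $e^{-tM}\pi(y^*)$.

Each update preserves $\pi$. Hence the law of the chain started at $y^*$ is always at most $\pi/\pi(y^*)$. The chain cannot leave the ball without visiting the shell, and a union bound over $MT$ updates proves confinement.

**The reported estimates.** Inside the ball, $|\hat m_i-m_i|\le2t$ and $\sum_i|\hat m_i|^3\le C$. As $\|m_{\mathcal I_0}\|=o(1)$, the claim about $\tilde p_i$ follows. Expanding $X=\theta\mathbf 1^\top+\Xi$ gives
$$\|X^\top\delta\|\le C(\nu t+\sqrt{\nu t}+\alpha\sqrt t)\sqrt M\le C\sqrt M ,$$
and this bound is preserved by averaging over samples.

Also, $\log(\tilde p_i/(1-\tilde p_i))=2\operatorname{artanh}\hat m_i+O(1/M)$. Equation 7 therefore yields $\|\sigma-2\alpha y^*\|\le C\sqrt{\alpha M}$. So $y_j^*\sigma_j\ge\alpha$ for all but $CM/\alpha$ tasks. Since $y^*$ is balanced, the claims about $\tilde A$ and $A$ follow. □

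### 5.3. Proof for Proposition 2

In this subsection, $\mathbb E$ denotes expectation under $\pi$. Let $y^j$ be $y$ with entry $j$ flipped, and let $\partial_jf=y_j(f(y)-f(y^j))/2$.

The *field* at task $j$ is $h_j=\partial_j\log\pi$, which does not depend on $y_j$. An update flips $y_j$ with probability $q_j=(1+e^{2y_jh_j})^{-1}$. Put $v_j=\operatorname{sech}^2h_j$ and $\bar v=M^{-1}\sum_jv_j$. The Dirichlet form is
$$\mathcal E(f)=\mathbb E\sum\nolimits_jv_j(\partial_jf)^2=\tfrac12\,\mathbb E\sum\nolimits_jq_j\big(f(y)-f(y^j)\big)^2 .$$
If positive weights satisfy $\omega_j(y)\omega_j(y^j)=1$, then reversibility and $2ab\le\omega a^2+b^2/\omega$ give
$$\mathcal E(f)\ge\mathbb E\Big[f^2\sum\nolimits_jq_j(1-\omega_j)\Big]. \tag{9}$$

We will show that functions supported on $\mathcal B=\{\operatorname{err}\ge\varepsilon/2\}$ have large Dirichlet form. States that nearly copy one worker need separate treatment. Let $z$ be a nearest vector to $y$ among the signed rows $\pm X_i$, and let $d(y)$ be its Hamming distance from $y$. Let $g$ be the field computed without that worker.

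**Lemma 5.** *W.h.p., for every $y\in\mathcal B$, all other workers have $|m_i|\le1-\varepsilon/5$, and there is $b\in\mathbb R$ with*
$$|\bar y|\le\frac{C(1+|b|)}{\sqrt\alpha},\qquad \Big\|\frac g{\sqrt\alpha}-Wy-b\mathbf 1\Big\|\le C(1+|b|)\sqrt{\frac M\alpha}. \tag{10}$$

*Proof.* The first claim is immediate if $d(y)\ge\varepsilon M/10$. Otherwise $\operatorname{err}(z)\ge2\varepsilon/5$. By part 6 of Lemma 1, $z$ then has absolute correlation at most $1-4\varepsilon/5+o(1)$ with every other row, which again gives the claim.

Put $u_i=m_i$ for the omitted worker and $u_i=\operatorname{artanh}m_i$ for the others. For the latter, Equation 1 gives
$$\partial_j\ell_i=X_{ij}\ell_i'(m_i)/M-y_j\ell_i''(m_i)/M^2+O(M^{-2}).$$
Summing, and using $\|m\|=O(1)$ and $\|X\|=O(\sqrt M)$, we get $\|g-X^\top u+\alpha y\|\le2\sqrt M$.

Write $u_i=k_im_i$, where $1\le k_i\le C$. Outside the small set $\mathcal I=\{i:|m_i|>M^{-1/4}\}$, we have $k_i=1+o(1)$. Also $\|m_{\mathcal I}\|\le\sqrt\nu|\bar y|+C$. Now
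$$X^\top u=(\theta\cdot u)\mathbf 1+\Xi^\top\Xi y/M+\bar y\,\Xi^\top\theta+\Xi^\top(u-m).$$
Lemma 1 gives
$$\|g-(\theta\cdot u)\mathbf 1-\sqrt\alpha\,Wy\|\le C(1+\sqrt\nu|\bar y|)\sqrt M .$$
By Equation 2, $|\theta\cdot u|\ge\nu|\bar y|-C\sqrt\nu$. Take $b=\theta\cdot u/\sqrt\alpha$ and use $\nu\ge\alpha$. □

**Lemma 6.** *There is $r>0$, independent of $\alpha$ and $\nu$, such that w.h.p. every $f$ supported on $\mathcal B\cap\{d\le2rM\}$ satisfies $\mathbb Ef^2\le\mathcal E(f)$.*

*Proof.* We first claim that there is $c_1>0$ with the following property w.h.p. For every $z=\pm X_i$ with $\operatorname{err}(z)\ge\varepsilon/4$, each sign class of $z$ contains at least $c_1M$ tasks with $z_j(Wz)_j\le-1/4$.

Condition on row $i$ of $X$ and of $R$. Choose a subset $S$ of the sign class with $|S|=\lfloor sM\rfloor$, for a small constant $s\le\varepsilon/4$. Let $R'$ be $R$ without row $i$, and put $x=R'z_{S^c}/\sqrt{NM}$. On the event of Lemma 1, $\|x\|^2\ge0.7$ for large $\alpha$.

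Given the columns outside $S$, the variables $z_j(R'^\top x)_j$ for $j\in S$ are independent symmetric sums of signs. If $\|x\|^2\ge0.7$, the Paley–Zygmund inequality shows that each is at most $-1/2$ with probability at least $1/16$. So at least $|S|/20$ of them are, except with exponentially small probability.

On $S$, the vector $Wz-R'^\top x$ has norm at most $(C\sqrt{s\log(e/s)}+\alpha^{-1/2})\sqrt{|S|}$. For small $s$ and large $\alpha$, fewer than $|S|/40$ of its entries exceed $1/4$ in absolute value. A union bound over $i$ and the two classes proves the claim.

Now let $y\in\mathcal B$ have $d=d(y)\le2rM$, where $r\le\min\{\varepsilon/40,c_1/20\}$ is small. Apply the claim to a class of $z$ on which $bz_j\le0$. By Equation 10 and $\|W(y-z)\|\le C\sqrt{rM}$, at least $c_1M/2$ tasks satisfy $y_j=z_j$ and $z_jg_j\le-\sqrt\alpha/8$.

Flipping such a task multiplies the omitted worker's beta factor by at least $c(d+1)/M$. Therefore, for large $\alpha$,
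$$\sum_{j:\,y_j=z_j}q_j\ge\frac{c_1}4\min\big\{M,\ c(d+1)e^{\sqrt\alpha/4}\big\}\ge2d+2 .$$
By Lemma 5, $z$ remains the nearest signed row after one flip. Take $\omega_j=2^{d(y)-d(y^j)}$ in Equation 9. Then $\sum_jq_j(1-\omega_j)\ge(d+1)-d=1$. □

**Lemma 7.** *W.h.p., every $f$ supported on $\mathcal B\cap\{d\ge rM\}$ satisfies $\mathbb Ef^2\le O(1)\,\mathcal E(f)$.*

*Proof.* On this set $|m_i|\le1-2r$ for all $i$. So Equation 1 applies to every worker, and Equation 10 holds with $h$ in place of $g$. Put $K=(h_*+\zeta/4)\sqrt\alpha$.

*Step 1: many labels are weakly held.* We claim that at least $\kappa M$ tasks have $y_jh_j<K$, for some $\kappa>0$ independent of $\alpha$ and $\nu$.

If $|b|$ exceeds a large constant $b_0$, Equation 10 shows that $h_j$ has the sign of $b$ for all but $\varepsilon M/4$ tasks. At least $\varepsilon M/2$ entries of $y$ have the opposite sign, and the claim follows. If $|b|\le b_0$, Equation 10 and part 2 of Lemma 4 give $\|(K-y\circ h)_+\|_1\ge c\sqrt\alpha M$. Since $\|h\|\le C\sqrt{\alpha M}$, the claim follows from Cauchy–Schwarz.

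Let $\varphi(y)$ be the fraction of tasks with $y_jh_j\le-K$. We conclude that
$$\varphi\ge\kappa/2\qquad\text{or}\qquad \bar v\ge\kappa e^{-2K}/2. \tag{11}$$
In Equation 9, take $\omega_j=1/2$ if $y_jh_j\le-K$, $\omega_j=2$ if $y_jh_j\ge K$, and $\omega_j=1$ otherwise. This gives
$$\mathcal E(f)/M\ge\mathbb E\big[f^2(\varphi/4-e^{-2K})\big]. \tag{12}$$

*Step 2: an inequality that detects instability.* Let $D=\sum_j(y_j-\tanh h_j)$. Conditioning on all entries but one gives $\mathbb E[DF]=\mathbb E\sum_jv_j\partial_jF$ for every $F$. With $F=f^2D$, this reads
$$\mathbb E[f^2D^2]=\mathbb E\Big[f^2\sum\nolimits_jv_j\partial_jD\Big]+\mathbb E\sum\nolimits_jv_jD(y^j)\,\partial_j(f^2).$$
We have $|\partial_j(f^2)|\le2|f||\partial_jf|+2(\partial_jf)^2$ and $|D|\le2M$. So the last term is at most
$$\frac1{2M}\,\mathbb E\Big[f^2\sum\nolimits_jD(y^j)^2\Big]+6M\mathcal E(f).$$
Since $D(y^j)^2\le2D^2+8(\partial_jD)^2$, the terms in $f^2D^2$ cancel, leaving
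$$6M\mathcal E(f)\ge\mathbb E\Big[f^2\Big(-\sum\nolimits_jv_j\partial_jD-\frac4M\sum\nolimits_j(\partial_jD)^2\Big)\Big]. \tag{13}$$

*Step 3: estimating the right side.* Let $J_{jk}=\partial_jh_k$, so that $J_{jj}=0$. Put $w_i=1/(1-m_i^2)\in[1,C]$. Equation 1 gives, for $j\ne k$,
$$\Big|J_{jk}-\frac1M\sum\nolimits_iw_iX_{ij}X_{ik}\Big|\le\frac{C\alpha}M. \tag{14}$$
Because $\sum_i(w_i-1)=O(1)$, we get $J_{jk}=(X^\top X)_{jk}/M+O(1/M)$. Hence $\max|J_{jk}|=o(1)$ and $\|J\|=O(1)$.

The mean value theorem now gives $|\partial_j\tanh h_k-v_kJ_{jk}|\le Cv_kJ_{jk}^2$. Therefore $\sum_j(\partial_jD)^2=O(M)$, and
$$-\sum_jv_j\partial_jD\ge v^\top Jv-M\bar v-C\sum_{j,k}v_jv_kJ_{jk}^2 .$$

The matrix $(X^\top X-\Xi^\top\Xi)/M$ has rank at most two and norm $O(1)$, while $\|\Xi^\top\Xi\|/M\le C\alpha$. So the double sum is at most $C\alpha^2M\bar v+O(1)$. Equation 14, $w_i\ge1$ and $Xv=M\bar v\,\theta+\Xi v$ give
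$$v^\top Jv\ge\|Xv\|^2/M-C\alpha M\bar v\ge\tfrac12\nu M\bar v^2-C\alpha M\bar v .$$

Put $P=C\alpha^2$ and $\lambda=P^2/\nu$. Since $P\bar v\le\nu\bar v^2/4+\lambda$, Equation 13 yields
$$6\,\mathcal E(f)\ge\mathbb E\big[f^2(\nu\bar v^2/4-\lambda-o(1))\big]. \tag{15}$$

*Step 4: combining the two cases.* Add $32\lambda/\kappa$ times Equation 12 to Equation 15. The resulting coefficient of $f^2$ is
$$\nu\bar v^2/4+8\lambda\varphi/\kappa-\lambda-32\lambda e^{-2K}/\kappa-o(1).$$
In the first case of Equation 11, the second term is at least $4\lambda$. In the second case, $\nu\bar v\ge\kappa e^{\zeta\sqrt\alpha/2}/4\ge4P$ for large $\alpha$, so the first term is at least $4\lambda$. Either way, the coefficient is at least $\lambda$. □

**From the two lemmas to the sampler.** If $\chi$ takes values in $[0,1]$ and changes by $O(1/M)$ under one flip, then
$$\mathcal E(\chi f)\le2\mathcal E(f)+O(1/M)\,\mathbb Ef^2 .$$
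Piecewise linear cutoffs in $\operatorname{err}$ and $d/M$ give two such functions that are supported on the sets of Lemmas 6 and 7 and sum to one on $\{\operatorname{err}\ge\varepsilon\}$. Hence, for every $f$,
$$\mathbb E\big[f^2\,1\{\operatorname{err}\ge\varepsilon\}\big]\le O(1)\big(\mathcal E(f)+\mathbb Ef^2/M\big). \tag{16}$$

Let $F_0$ be the density of the chain with respect to $\pi$ at the start of a sweep, and let $F_j$ be the density after update $j$. That update lowers the relative entropy by
$$\mathbb E\big[F_{j-1}\log(F_{j-1}/F_j)\big]\ge\mathbb E\big(\sqrt{F_{j-1}}-\sqrt{F_j}\big)^2 .$$
Let $\Delta$ be the total decrease during the sweep. Since $F_j$ does not depend on $y_j$,
$$\mathcal E(\sqrt{F_0})\le\sum\nolimits_j\mathbb E\big(\sqrt{F_0}-\sqrt{F_j}\big)^2\le M^2\Delta .$$

It remains to bound the initial relative entropy. Let $I(x)=\int_0^x\operatorname{artanh}u\,du$. Equation 1 for $|x|\le1/2$, and Stirling's formula otherwise, give $\ell_i(x)-\ell_i(0)=MI(x)+O(|x|\log M)$. Since $\|m\|_1=O(\sqrt M)$, uniformly in $y$,
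$$\log\pi(y)=\text{const}+M\sum\nolimits_iI(m_i)+o(M). \tag{17}$$
As $0\le I(x)\le x^2$, we get $\log(1/\min_y\pi(y))=O(M)$. So the decreases $\Delta$ sum to $O(M)$ over all sweeps, from any start. Apply Equation 16 with $f=\sqrt{F_0}$ and average over the sweeps. □

### 5.4. Proof for Proposition 3

Write $I(x)=x^2/2+I_4(x)$. The function $I_4$ is continuous, even, increasing in $|x|$, and at most $x^4$. At the truth, $\|m-\theta\|_\infty=o(1)$ and $\nu$ is bounded, so $\sum_iI_4(m_i)\ge\sum_iI_4(\theta_i)-o(1)$.

Now suppose $|\bar y|\le1-2\varepsilon$. If $|m_i|>|\theta_i|$, then $|\xi_i|\ge2\varepsilon|\theta_i|$, and so $|m_i|\le C|\xi_i|$. Equation 2 gives $\sum_iI_4(m_i)\le\sum_iI_4(\theta_i)+C$. It also gives, for every $y$,
$$\big|\|m\|^2-\nu\bar y^2-\alpha\big|\le C(\sqrt\nu+\sqrt\alpha).$$
By Equation 17,
$$\log\frac{\pi(y)}{\pi(\mathbf 1)}\le M\big(-\varepsilon\nu+C\sqrt\nu+C\sqrt\alpha\big).$$
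This is at most $-2M$ when $\nu/\sqrt\alpha$ exceeds a large constant. Summing over at most $2^M$ vectors completes the proof. □

### 5.5. Proof for Proposition 4

For confinement, take the balanced vector $y^*$ that Lemma 4 provides for $\Gamma$, with $\gamma=h_*-\zeta/4$. Flipping a set $S$ with $|S|\le tM$ changes $\log\pi$ by
$$-2\beta\,y_S^{*\top}\Gamma y^*+2\beta\,y_S^{*\top}\Gamma y_S^*+\frac{2\nu}M(\mathbf 1\cdot y_S^*)^2\le-(2\gamma\beta-C)|S|+o(M).$$
This gives Equation 8, and the shell argument applies.

For recovery, we have $h=\beta\Gamma y+\nu\bar y\mathbf 1$, up to an error of norm $o(\sqrt M)$. So Equation 10 holds for all $y$, with $h$, $\Gamma$, $\beta$ in place of $g$, $W$, $\sqrt\alpha$, and with $b=\nu\bar y/\beta$.

The couplings are $J_{jk}=\beta\Gamma_{jk}+\nu/M$ for $j\ne k$. They satisfy $\max|J_{jk}|=o(1)$, $\|J\|=O(1)$, and
$$v^\top Jv\ge\nu M\bar v^2-C\beta M\bar v-O(1),\qquad \sum\nolimits_{j,k}v_jv_kJ_{jk}^2\le C\beta^2M\bar v+O(1).$$
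These are the only properties of the model used in Lemma 7, which therefore holds on all of $\mathcal B$. Also $\log(1/\min_y\pi(y))=O(M)$. Equation 16 and the entropy argument complete the proof. □

## References

Anonymous. Incentivizing high quality crowdsourcing information using Bayesian inference and reinforcement learning. Manuscript, n.d.

Sourav Chatterjee. A generalization of the Lindeberg principle. *Annals of Probability*, 34(6), 2006.

Zongchen Chen, Elchanan Mossel, and Ilias Zadik. Almost-linear planted cliques elude the Metropolis process. In *Proc. of SODA*, 2023.

Yatin Dandi, David Gamarnik, and Lenka Zdeborová. Maximally-stable local optima in random graphs and spin glasses: Phase transitions and universality. arXiv preprint, 2023.

Alexander Philip Dawid and Allan M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 28(1), 1979.

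Elizabeth Gardner. Structure of metastable states in the Hopfield model. *Journal of Physics A*, 19, 1986.

Zehong Hu, Yitao Liang, Yang Liu, and Jie Zhang. Inference aided reinforcement learning for incentive mechanism design in crowdsourcing. arXiv:1806.00206, 2018.

Brice Huang and Mark Sellke. Strong low degree hardness for stable local optima in spin glasses. arXiv preprint, 2025.

Hyun-Chul Kim and Zoubin Ghahramani. Bayesian classifier combination. In *Proc. of AISTATS*, 2012.

Rafał Latała. Some estimates of norms of random matrices. *Proceedings of the American Mathematical Society*, 133(5), 2005.

Kuikui Liu, Sidhanth Mohanty, Prasad Raghavendra, Amit Rajaraman, and David X. Wu. Locally stationary distributions: A framework for analyzing slow-mixing Markov chains. In *Proc. of FOCS*, 2024.

Dor Minzer, Ashwin Sah, and Mehtaab Sawhney. On perfectly friendly bisections of random graphs. *Annals of Probability*, 52(6), 2024.

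Edward Nelson. The free Markoff field. *Journal of Functional Analysis*, 12, 1973.

Christian Schmidt and Lenka Zdeborová. Dense limit of the Dawid–Skene model for crowdsourcing and regions of sub-optimality of message passing algorithms. *Journal of Physics A*, 53, 2020.

Mark Sellke. Exponentially slow mixing of the low temperature SK model. arXiv preprint, 2025.

Xinyu Sun, Zhou-Quan Wan, Shao-Kai Jian, and Hong Yao. Phase transitions in mismatched Bayesian inference for the Ising model. arXiv:2610.36041, 2026.

Christopher Tosh and Sanjoy Dasgupta. Lower bounds for the Gibbs sampler over mixtures of Gaussians. In *Proc. of ICML*, 2014.

Roman Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

Yuchen Zhang, Xi Chen, Dengyong Zhou, and Michael I. Jordan. Spectral methods meet EM: A provably optimal algorithm for crowdsourcing. *Journal of Machine Learning Research*, 17, 2016.
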